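# Sharp Dimension Thresholds for Treatment Effect Inference with Split Balancing Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many covariates the forest-based average treatment effect estimator of Zhang, Ji and Bradic can tolerate when its trees use median cuts. Let the outcome regressions and the propensity score have Hölder smoothness $s\ge1$ and $t\ge 1$ in dimension $d\ge2$. Those authors prove asymptotic normality when $d^2<4st$. We show that, with their leaf sizes, inference is uniformly valid if and only if $d^2<4(st+|s-t|)$. We then allow the leaf sizes to be arbitrary powers of the sample size, with leaf fits of degree at least one. The threshold becomes $d^2=(2s+t)d+(2s+1)t$. Below it, an explicit tuning gives efficient inference. Above it, the worst-case coverage tends to zero for every tuning. Retuning can thus raise the admissible dimension substantially, but the threshold always lies below the minimax threshold $2(s+t)$. One obstruction is specific to trees: the sample medians of the outcome forest are correlated with the noise of the propensity forest.

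## 1 Introduction

Random forests are a standard way to estimate the nuisance functions in double machine learning [2], yet few forests are known to converge fast enough to justify the resulting confidence intervals. Zhang, Ji and Bradic [11] constructed one that does. Their trees split all coordinates equally often and fit polynomials in the leaves. With median cuts, they attain the minimax rate over every Hölder class.

Consider estimating the average treatment effect (ATE) $\theta=\mathbb E[Y(1)-Y(0)]$ from $N$ i.i.d. copies of $(X,A,Y)$, where $X\in[0,1]^d$ and $A\in\{0,1\}$. Let $s$ and $t$ be the smoothness levels of the outcome regressions and the propensity score. Theorem 3.4 of [11] treats the cross-fitted augmented inverse propensity weighted (AIPW) estimator. In its most favorable case, that of median cuts, it gives asymptotic normality when $d^2<4st$. The proof bounds the remainder by the product of two prediction errors. Both errors are already minimax, so that argument cannot go further. We ask how far the conclusion can go.

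For unrestricted estimators, the benchmark is $d<2(s+t)$. Higher-order influence functions give efficient estimators in this range [4], and Robins et al. [10] proved the corresponding minimax lower bound. Newey and Robins [9] obtained sufficient conditions for simpler spline estimators, which fit the two nuisances on separate samples and estimate the inverse propensity score directly. McClean et al. [5] extended this approach to local smoothers for the expected conditional covariance.

The closest earlier work is that of McGrath and Mukherjee [7], who proved matching upper and lower bias bounds for every choice of resolutions. They treat the expected conditional covariance, with projections onto fixed nested wavelet spaces. The estimator of [11] differs in three ways: its partitions are random and not nested, each leaf inverts an empirical Gram matrix, and the fitted propensity score is inverted. Each difference produces a bias term. We know of no earlier lower bound for this estimator.

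**Table 1.** Conditions for root-$N$ inference on the ATE.

| Source | Estimator | Condition | Converse | Largest $d$ for $s=2,\ t=3$ |
|---|---|---|---|---|
| [11] | forests tuned for prediction | $d^2<4st$ | none | 4 |
| Theorem 2.2 | the same | $d^2<4(st+\lvert s-t\rvert)$ | yes | 5 |
| Theorem 3.2 | the same, best leaf sizes | $d^2<(2s+t)d+(2s+1)t$ | yes, except at equality | 8 |
| [4, 10] | higher-order estimators | $d<2(s+t)$ | minimax lower bound | 9 |

We locate the threshold for the leaf sizes of [11] in Section 2, and for the best leaf sizes in Section 3; see Table 1. When $s=t$ is large, retuning raises the admissible dimension from $2s$ to about $\frac{3+\sqrt{17}}2s\approx3.56s$. The minimax threshold is $4s$. Adding trees, changing the subsampling fraction and raising the polynomial degrees change neither of our thresholds.

## 2 Inference with Prediction-Optimal Leaf Sizes

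### 2.1 The forest-based estimator

Write $\mu_j(x)=\mathbb E[Y(j)\mid X=x]$ and $\pi(x)=\mathbb P(A=1\mid X=x)$. The class $\mathcal H^s$ consists of the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L_0$, with those of top order being $(s-\lceil s\rceil+1)$-Hölder with constant $L_0$. Fix $d\ge2$, $s,t\ge1$, $L_0\ge1$, $M\ge2$ and $c_0\in(0,1/4]$. Let $\mathcal P$ be the set of laws satisfying the following conditions, which are those of [11].

**Assumption 1.** $X$ is uniform on $[0,1]^d$, $\{Y(0),Y(1)\}$ is independent of $A$ given $X$, $Y=Y(A)$, and $|Y|\le M$. Moreover $\pi\in\mathcal H^t$ and $c_0<\pi<1-c_0$. For $j=0,1$, we have $\mu_j\in\mathcal H^s$ and $\mathbb E[\mathbf 1\{A=j\}(Y-\mu_j(X))^2]\ge c_0$.

We use the local split balancing forest of [11] with $\alpha=1/2$. Given a leaf size $k$ and a degree $q$, it averages $B$ trees grown as follows.

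1. Each tree independently draws a uniform subsample containing a fixed fraction $w\in(0,1]$ of the training data.
2. Directions are chosen independently of the data and the subsamples. Along every path, each round of $d$ splits uses every coordinate once.
3. A node with $m>2k$ points is cut at its $\lceil m/2\rceil$-th point in the chosen direction. That point is passed to neither child.
4. A polynomial of degree at most $q$ is fitted by least squares in each leaf.

Step 3 needs some convention, since an odd node cannot be halved. Discarding the median point follows Duroux and Scornet [3], whose calculation also underlies the diameter bound in [11]. The number $B$ may be fixed or grow polynomially in $N$.

Divide the sample into a fixed number of equal folds, at least two. Outside each fold, fit $\hat\mu_j$ on the units with $A=j$, using leaf size $k$ and a fixed degree $q\ge\lceil s\rceil-1$. Fit $\hat\pi$ on all units outside the fold, using leaf size $K$ and a fixed degree $q'\ge\lceil t\rceil-1$. On the fold, evaluate the score
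$$\Psi=\mu_1(X)-\mu_0(X)+\frac{A(Y-\mu_1(X))}{\pi(X)}-\frac{(1-A)(Y-\mu_0(X))}{1-\pi(X)}$$
at these fits. Let $\hat\theta$ and $\hat V$ be the sample mean and variance of the $N$ fitted scores, and put $Z_N=(N/\hat V)^{1/2}(\hat\theta-\theta)$.

Inference is *valid* if $Z_N$ converges in law to $N(0,1)$ along every sequence $P_N\in\mathcal P$. It *breaks down* if $|Z_N|\to\infty$ in probability along some such sequence. In that case the coverage of the usual interval tends to zero.

Throughout, $k\asymp N^\kappa$ and $K\asymp N^\lambda$ with $\kappa,\lambda\in(0,1)$. The leaf widths, and the smaller and larger of them, are
$$h\asymp(k/N)^{1/d},\qquad H\asymp(K/N)^{1/d},\qquad u=\min(h,H),\qquad v=\max(h,H).$$
We write $x\ll y$ if $x/y=O(N^{-c})$ for some $c>0$.

### 2.2 Leaf boundaries and the drift

Let $\bar\mu_j$ be the outcome forest with each response replaced by $\mu_j(X_i)$. The *drift* $R$ is the average over the folds of
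$$\int(\bar\mu_1-\mu_1)\Big(1-\frac{\pi}{\hat\pi}\Big)-\int(\bar\mu_0-\mu_0)\Big(1-\frac{1-\pi}{1-\hat\pi}\Big).\tag{2.1}$$

**Lemma 2.1.** *Along every sequence in $\mathcal P$, we have $\hat V=\operatorname{Var}\Psi+o_p(1)$ and*
$$\hat\theta-\theta=N^{-1}\sum_i(\Psi_i-\theta)+R+o_p(N^{-1/2}).$$

The score is bounded and its variance is bounded below. Hence inference is valid, and $\hat\theta$ is efficient, whenever $R=o_p(N^{-1/2})$. We say that the drift *attains* $r_N$ if $P_N(|R|\ge cr_N)\to1$ for some $c>0$ and some sequence $P_N\in\mathcal P$.

The product bound ignores the fact that projection residuals integrate to zero over each leaf. This cancellation is familiar for series estimators [8]. For two unrelated partitions, it takes the following form.

Consider partitions of the cube into small boxes with sides of order $u$ and large boxes with sides of order $v$. Suppose that $r$, or $r\pi$, integrates to zero on every small box. Suppose also that $|\phi|+v|\nabla\phi|\lesssim1$ inside every large box. Then
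$$\Big|\int r\phi/\pi\Big|\lesssim\|r\|_\infty\,u/v.\tag{2.2}$$
Indeed, $\phi/\pi$ and $\phi/\pi^2$ oscillate by $O(u/v)$ on a small box contained in a large one. The remaining small boxes have total volume $O(u/v)$.

We will show that the gain $u/v$ cannot be improved, because the coarser forest jumps inside the leaves of the finer one.

### 2.3 Theoretical results

**Theorem 2.2.** *Let $k\asymp N^{2s/(2s+d)}$ and $K\asymp N^{2t/(2t+d)}$, as in [11]. Inference is valid if and only if*
$$d^2<4(st+|s-t|).$$
*It breaks down if $d^2>4(st+|s-t|)$. More precisely, let*
$$\gamma=\frac12+\frac{4(st+|s-t|)-d^2}{2(2s+d)(2t+d)}.$$
*Then $R=O_p(N^{-\gamma})+o_p(N^{-1/2})$, and the drift attains $N^{-\gamma}$ whenever $\gamma\le1/2$.*

The condition of [11] is therefore sharp when $s=t$. When the smoothness levels differ, the same estimator can be valid even though the product of its worst-case prediction errors exceeds $N^{-1/2}$.

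## 3 Inference with Arbitrary Leaf Sizes

### 3.1 Sources of drift

Smaller leaves reduce the approximation error but expose terms that are negligible in Theorem 2.2. Four quantities govern the trade-off:
$$T_0=H^{s+t},\qquad T_1=h^sH^t\,\frac uv,\qquad T_2=\frac{u^s}{K},\qquad T_3=\frac{h^sH^t}{k}.$$

The term $T_0$ comes from oscillations that neither forest resolves, and $T_1$ is the boundary term of (2.2). The term $T_3$ comes from the $O(1/k)$ bias of least squares with a random Gram matrix. A related term appears in the upper bounds of [9].

The term $T_2$ is present even when $\pi$ is constant. Suppose that, by chance, the left half of a node contains too many treated units. The treated median then moves left, and the fitted propensity score rises on the left. These fluctuations have relative size $K^{-1/2}$, and their product has a nonzero mean. This is the mechanism when $\kappa\le\lambda$. When $\kappa>\lambda$, the term arises from inverting $\hat\pi$.

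**Proposition 3.1.** *Let $q,q'\ge1$.*

*(a) If $\kappa\ge\lambda$ and $T_0\gg T_2+N^{-1/2}$, the drift attains $T_0$.*

*(b) If $\kappa<\lambda$, $T_1\gtrsim T_3$ and $T_1\gg T_2+N^{-1/2}$, the drift attains $T_1$.*

*(c) If $T_2\gg N^{-1/2}$, the drift attains $N^{-\epsilon}T_2$ for every $\epsilon>0$.*

*(d) If $\kappa<\lambda$ and $T_3\gg T_1+T_2+N^{-1/2}$, the drift attains $T_3$.*

### 3.2 Theoretical results with optimal leaf sizes

The terms $T_1,T_2,T_3$ are all of order $N^{-\gamma^*}$ at $(\kappa^*,\lambda^*)$, where
$$\kappa^*=\frac{t}{d^2+td+t},\qquad\lambda^*=(d+1)\kappa^*,\qquad\gamma^*=\frac{d(s+t)+t(s+1)}{d^2+td+t}.$$

**Theorem 3.2.** *Let $q,q'\ge1$, which is automatic when $s,t>1$.*

*(a) At $(\kappa^*,\lambda^*)$, we have $R=O_p(N^{-\gamma^*}\log^CN)+o_p(N^{-1/2})$ for some $C$. In particular, inference is valid if*
$$d^2<(2s+t)d+(2s+1)t.$$

*(b) If $d^2>(2s+t)d+(2s+1)t$, then for every $(\kappa,\lambda)\in(0,1)^2$ and every $\epsilon>0$, the drift attains $N^{-\gamma^*-\epsilon}$. In particular, inference breaks down.*

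The optimal leaf sizes do not depend on $s$. The threshold lies strictly below $2(s+t)$, because at $d=2(s+t)$ the left side of the inequality exceeds the right side by $t(2t-1)$.

**Remark 1 (Technical challenges).** Two steps need more than uniform error bounds.

(a) The two forests share their data. Uniform bounds control their interaction only at the order $h^s(kK)^{-1/2}$, whereas we need $h^s/K$. We obtain it by treating the outcome tree as a Lipschitz function of independent Beta variables (Lemmas A.4 and A.5).

(b) When $T_3$ dominates, that argument no longer applies, and the interaction could cancel $T_3$. We rule this out with random signs, a device borrowed from minimax lower bounds such as [10].

## 4 Discussion

Minimax prediction rates do not determine when forest-based inference works. With the tuning of [11], the threshold is set by the mismatch between two partitions. With the best tuning, it is also set by the sample medians and the leafwise Gram matrices. Reaching $2(s+t)$ requires more than a different choice of exponents for the leaf sizes.

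Our converses concern uniform validity, and the unfavorable laws depend on $N$. We leave open equality in Theorem 3.2, smoothness below one, data-dependent leaf sizes, and supervised cuts with $\alpha<1/2$. Since $\kappa^*$ is small, Theorem 3.2 describes an asymptotic limit and is not a finite-sample tuning rule.

---

# Supplementary Materials

**Notation.** An event is *overwhelming* if its complement has probability $O(N^{-c})$ for every $c$. We write $U=\tilde O(r)$ if $|U|\le r\log^CN$ on an overwhelming event, uniformly over $\mathcal P$. Such bounds hold for all trees and nodes simultaneously, since there are polynomially many. We condition on the splitting directions throughout.

We fix one fold and consider the treated arm, writing $\mu$ for $\mu_1$ and $R$ for the first integral in (2.1). The control arm is handled in the same way with $1-A$ and $1-\pi$. Put
$$e=\bar\mu-\mu,\qquad\delta=\hat\pi-\pi,$$
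and let $\zeta$ be the propensity fit to the noise $A_i-\pi(X_i)$. We use the same letters for single trees. The symbol $\operatorname{Avg}$ averages over pairs of one outcome tree and one propensity tree.

Given its subsample size $m$, an outcome tree is grown from i.i.d. points with density proportional to $\pi$. The event $m\asymp N$ is overwhelming. We condition on $m$ when studying such a tree, and "nonrandom" allows dependence on $m$.

The *population version* of a tree has the same nodes and directions but cuts at population medians. We mark it by a superscript $0$. Let $\Pi^0_\mu$ be the leafwise degree-$q$ projection in $L^2(\pi)$ for the population outcome tree. Let $\Pi^0_\pi$ be the leafwise degree-$q'$ projection in $L^2(dx)$ for the population propensity tree. Put
$$e^0=\Pi_\mu^0\mu-\mu,\qquad\delta^0=\Pi^0_\pi\pi-\pi.$$
On each population propensity leaf, let $\tilde\zeta$ be the polynomial that $\zeta$ equals on the corresponding actual leaf.

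Finally, $a$ is any number with $a\gtrsim\min(h^s,\|\mu\|_\infty)$. We take $\tau\asymp H^t$, or $\tau=0$ when $\pi$ is constant.

## A Auxiliary Lemmas

Consider a tree grown from $m\asymp N$ points whose density $f$ is Lipschitz and bounded above and below. A node $\nu$ at depth $j$ holds a nonrandom number $m_\nu=m2^{-j}+O(1)$ of points. Put $\ell_\nu=2^{-j/d}$ and $\Delta_\nu=\ell_\nu(N\ell_\nu^d)^{-1/2}$. Since $d\ge2$, $\Delta_\nu$ is nondecreasing in the depth.

Let $\beta_\nu$ be the fraction of the $f$-mass of $\nu$ that goes to its left child. The vector $\beta$ determines the partition. We call it *regular* if $|\beta_\nu-1/2|\le m_\nu^{-1/2}\log N$ for all $\nu$, and write $\mathbb E_*$ for expectation given regularity.

**Lemma A.1.** *(a) The $\beta_\nu$ are independent with laws $\mathrm{Beta}(\lceil m_\nu/2\rceil,\lfloor m_\nu/2\rfloor+1)$, and regularity is overwhelming. Given $\beta$, the leaf samples are independent, and each is i.i.d. from $f$ restricted to its leaf.*

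*(b) For regular $\beta$, every side of $\nu$ has length of order $\ell_\nu$. Changing $\beta_\nu$ by $\epsilon$ within the regular range moves only the descendants of $\nu$, and moves their corners by $O(\ell_\nu\epsilon)$. The corners of $\nu$ are within $O(\Delta_\nu\log^2N)$ of those of $\nu^0$.*

Next, take $n\asymp k$ i.i.d. points from a density $g$ on the unit cube that is bounded above and below. Let $\mathbf p$ be a basis of the polynomials of degree at most $q$, orthonormal in $L^2(dx)$. Then $\Sigma_g=\int\mathbf p\mathbf p^\top g\succeq c_1I$ for a constant $c_1>0$. Put $\Lambda_g=\mathbf p^\top\Sigma_g^{-1}\mathbf p$, and let $\mathcal E$ be the event that the empirical Gram matrix is at least $c_1I/2$.

For bounded $r$, let $\hat\Pi r$ be its least squares fit and $\Pi_gr$ its projection in $L^2(g)$. Define $\Gamma_gr=\mathbb E[(\hat\Pi r-\Pi_gr)\mathbf 1_{\mathcal E}]$.

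**Lemma A.2.** *(a) We have $\mathbb P(\mathcal E^c)\lesssim e^{-cn}$. On $\mathcal E$, the least squares weights are $O(1/n)$. The variable $\|\hat\Pi r-\Pi_gr\|_\infty\mathbf 1_{\mathcal E}$ has sub-exponential norm $O(n^{-1/2}\|r\|_2+n^{-1}\|r\|_\infty)$.*

*(b) $\Gamma_gr=-n^{-1}\Pi_g\{\Lambda_g(r-\Pi_gr)\}+O(n^{-3/2}\|r\|_\infty)$.*

*(c) $\|\Pi_gr-\Pi_{g'}r\|_\infty+\|\Gamma_gr-\Gamma_{g'}r\|_\infty\lesssim\|r\|_\infty\|g-g'\|_\infty$.*

Rescaling gives operators $\Pi_L$ and $\Gamma_L$ on each outcome leaf $L$. Let $r_L$ be $\mu$ minus a polynomial of degree at most $q$, rescaled from $L$ to the unit cube. Condition on $\beta$ and apply Bernstein's inequality across the leaves. For nonrandom $\phi$, this gives
$$\sum_L\int_L(\bar\mu-\Pi_L\mu-\Gamma_L\mu)\phi=\tilde O\Big(N^{-1/2}\|\phi\|_2\max_L\big(\|r_L\|_2+k^{-1/2}\|r_L\|_\infty\big)\Big).\tag{A.1}$$
We will often use that $N^{-1/2}H^{d/2}\asymp H^dK^{-1/2}$.

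**Lemma A.3.** *The following bounds hold for every tree.*

*(a) $\|e\|_\infty+\|e^0\|_\infty=\tilde O(a)$, and $\int_L|e-e^0|=\tilde O(ak^{-1/2}|L|)$ for each leaf $L$.*

*(b) $\|\delta-\zeta\|_\infty+\|\delta^0\|_\infty=\tilde O(\tau)$ and $\|\delta-\zeta-\delta^0\|_1=\tilde O(\tau K^{-1/2})$.*

*(c) $\|\zeta\|_\infty+\|\tilde\zeta\|_\infty=\tilde O(K^{-1/2})$ and $\|\zeta-\tilde\zeta\|_1=\tilde O(K^{-1})$. For nonrandom $\phi$, $\int\zeta\phi=\tilde O(N^{-1/2}\|\phi\|_\infty)$.*

Since $1-\pi/\hat\pi=\delta/\pi+O(\delta^2)$, this lemma yields
$$R=\operatorname{Avg}\int e\delta/\pi+\tilde O\big(\|e\|_1(\tau^2+K^{-1})\big),\tag{A.2}$$
$$R=\operatorname{Avg}\int e^0\delta^0/\pi+\tilde O\big(a(\tau+K^{-1/2})(\tau+k^{-1/2}+K^{-1/2})+aN^{-1/2}\big).\tag{A.3}$$

**Lemma A.4.** *Let $h\lesssim H$. Fix a point and $O(1)$ axis-parallel hyperplanes. For each outcome leaf $L$, let $\Phi_L$ be a function of its corners, defined within distance $hk^{-1/2}\log^3N$ of those of $L^0$. Suppose that $\Phi_L=0$ unless $L^0$ is within $O(H)$ of the point. Suppose that its Lipschitz constant is $O(\vartheta h^{d-1})$ if $L^0$ is within $O(h)$ of one of the hyperplanes, and $O(\vartheta h^d/H)$ otherwise. Then*
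$$\sum_L(\Phi_L-\mathbb E_*\Phi_L)=\tilde O(\vartheta H^dK^{-1/2}).$$

**Lemma A.5.** *If $\kappa<\lambda$ and $k\gtrsim H/h$, then $\int e\zeta/\pi=\tilde O(h^s/K+h^sN^{-1/2})$ for every pair of trees.*

## B Proofs of the results for prediction-optimal leaf sizes

**Proof of Lemma 2.1.** Condition on the covariates, treatments and subsamples. Then $\hat\mu-\bar\mu$ is a weighted sum of independent, bounded, centered errors. By Lemmas A.1 and A.2, each tree uses $O(k)$ weights of size $O(1/k)$ per leaf. Hence $\|\hat\mu-\bar\mu\|_\infty=\tilde O(k^{-1/2})$. Together with Lemma A.3, this shows that the fitted scores approach the true ones uniformly, which proves the claim about $\hat V$.

Given the training sample, the fold average of the score error has variance $o_p(1/N)$. Its mean is (2.1) with $\hat\mu_j$ in place of $\bar\mu_j$. Each weight function has $L^1$ norm $O(1/N)$. Under the first conditioning, $\int(\hat\mu-\bar\mu)(1-\pi/\hat\pi)$ is therefore centered with variance $O(\|\delta\|_\infty^2/N)=o_p(1/N)$. ∎

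**Conventions for the examples.** In every example, $\mu_0=0$ and $Y(j)-\mu_j(X)$ is an independent random sign. The amplitudes $a$ and $\tau$ include small constant factors, which place the law in $\mathcal P$. Each lower bound has a fixed sign, so it survives averaging over the folds.

We always have $\int\pi=p\in\{1/3,1/2\}$. If $N'$ is the training sample size, choose $p$ so that $\log_2(wN'p/k)$ is at distance at least $1/5$ from the integers. On an overwhelming event, all outcome leaves then have one deterministic depth $D$. Their sizes are $\bar k(1+O(N^{-c}))$ for a deterministic $\bar k\asymp k$. The propensity leaves have depth $D'$ or $D'+1$ for a deterministic $D'$.

We take $h=2^{-\lfloor D/d\rfloor}$ and $H=2^{-\lfloor D'/d\rfloor}$. Population propensity leaves are then dyadic boxes with sides $H$ or $H/2$. When $\pi$ is constant, the same holds for outcome leaves with $h$.

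**Example 1 ($\kappa\ge\lambda$).** Let $\psi\ne0$ be smooth, compactly supported in the open unit cube, and orthogonal to all polynomials of degree at most $\max(q,q')$. Put a rescaled copy $\psi_Q$ in each dyadic cube $Q$ of side $u/2\asymp H$, and set
$$\pi=p+\tau\sum_Q\psi_Q,\qquad\mu=a\sum_Q\psi_Q,\qquad a\asymp H^s.$$
All these cubes have the same treated mass, so both population trees are dyadic. Thus $\delta^0=-(\pi-p)$ and $e^0=-\mu+O(a\tau)$. It follows that
$$\int e^0\delta^0/\pi\asymp a\tau\asymp T_0.\tag{B.1}$$

**Example 2 ($\kappa\ne\lambda$, with $q'\ge1$ if $\kappa<\lambda$).** Here $u\ll v$. Call the forest of width $v$ *coarse* and the other *fine*. All functions depend only on $x_1$, so the leafwise projections are univariate.

First we separate the two grids. Let $\chi_0$ be smooth, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Put $\pi_0=p(1-u\chi_0'/4)$. On $[1/4,3/4]$, we have $\pi_0=p$, and the corresponding treated distribution function is $x_1-u/4$. The outcome cuts there are thus shifted by $u/4$ from the dyadic grid.

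Let $b$ range over the points of $[1/3,2/3]$ in $2v\mathbb Z$ if $\kappa<\lambda$, and in $2v\mathbb Z+u/4$ if $\kappa>\lambda$. Under $\pi_0$, each $b$ is a coarse cut at distance at least $u/4$ from every fine cut.

Let $r$ be the degree of the coarse forest. Put $g_1=(-1)^r\chi^{(r)}$, where $\chi\ge0$ is a nonzero smooth bump supported in $(-0.4,-0.1)$. Let $g_2$ be smooth, supported in $(-1/8,1/8)$ and orthogonal to polynomials of degree at most $\max(q,q')$, with $\int_{-\infty}^0g_2=1$. Such a function exists because a step function is not a polynomial. Define
$$G_1=\sum_bg_1\Big(\frac{x_1-b}v\Big),\qquad G_2=\sum_bg_2\Big(\frac{x_1-b}u\Big).$$
With $a\asymp h^s$, take $(\mu,\pi)=(aG_2,\pi_0+\tau G_1)$ if $\kappa<\lambda$, and $(\mu,\pi)=(aG_1,\pi_0+\tau G_2)$ otherwise.

Each bump added to $\pi_0$ has integral zero. In the first case, the outcome cuts within $v/10$ of $b$ are therefore unchanged. In the second case, only the cuts at the points $b$ move, and they move by $O(\tau u)$.

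The fine projection annihilates $G_2$. On a coarse leaf immediately to the right of $b$, the projection of $G_1$ vanishes. On a coarse leaf immediately to the left, integration by parts shows that it is a positive multiple of the degree-$r$ Legendre polynomial, up to $O(\tau)$. Its value at the right endpoint is thus positive and of order one, whether the leaf has width $v$ or $v/2$.

Each $b$ therefore contributes a negative amount of order $a\tau u$ to $\int e^0\delta^0/\pi$. There are of order $1/v$ points $b$, so for every pair of trees,
$$-\int e^0\delta^0/\pi\asymp a\tau u/v\asymp T_1.\tag{B.2}$$

**Proof of Theorem 2.2.** Here $k^{-1/2}\asymp h^s$ and $K^{-1/2}\asymp H^t$. The larger of the two is of order $u^{\min(s,t)}\le u\ll u/v$. Hence (A.3) gives
$$R=\operatorname{Avg}\int e^0\delta^0/\pi+o_p(T_1)+o_p(N^{-1/2}).$$
By Taylor's theorem and $s,t\ge1$, we have $|e^0|+h|\nabla e^0|\lesssim h^s$ and $|\delta^0|+H|\nabla\delta^0|\lesssim H^t$ on the respective leaves. Thus (2.2) bounds the main term by $O(T_1)$. It has order exactly $T_1$ in Example 1 if $s=t$, and in Example 2 if $s\ne t$.

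For $s\le t$, the exponent of $T_1$ is $\frac{s+1}{2s+d}+\frac{t-1}{2t+d}=\gamma$. The other case is symmetric. Lemma 2.1 now gives validity for $\gamma>1/2$ and breakdown for $\gamma<1/2$. If $\gamma=1/2$, then in the examples $\sqrt NR$ has a fixed sign and stays away from zero with probability tending to one. So $P_N(Z_N\le0)$ does not tend to $1/2$. ∎

## C Proofs of the results for arbitrary leaf sizes

If $\kappa<\lambda$ and $k\gtrsim H/h$, then (A.2), Lemma A.3(b) and Lemma A.5 give
$$R=\operatorname{Avg}\int e\delta^0/\pi+\tilde O\big(h^s(\tau K^{-1/2}+K^{-1}+N^{-1/2})+\|e\|_1\tau^2\big).\tag{C.1}$$
Whenever $\kappa\le\lambda$, the assumption $d\ge2$ also gives
$$K^{-1/2}\lesssim k^{-1/2}h/H.\tag{C.2}$$

**Proof of Proposition 3.1(a).** Use Example 1. The error in (A.3) is $\tilde O(a\tau^2+a/K+aN^{-1/2})=o_p(T_0)$, so (B.1) gives the claim. ∎

**Proof of Proposition 3.1(b).** The condition $T_1\gtrsim T_3$ means that $k\gtrsim H/h$. In Example 2, $e$ and $e^0$ vanish outside leaves of total volume $O(h/H)$. By Lemma A.3(a),
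$$\|e\|_1=\tilde O(h^{s+1}/H),\qquad\int(e-e^0)\delta^0/\pi=\tilde O(k^{-1/2}T_1).$$
By (C.2) and the hypotheses, the error in (C.1) is $o_p(T_1)$. Now apply (B.2). ∎

**Proof of Proposition 3.1(c) when $\kappa\le\lambda$.** Take $\pi\equiv p$, so that $\delta=\zeta$. Put $\eta=N^{-\epsilon/s}$. We may assume that $\epsilon$ is so small that $\eta\ge k^{-1/4}$ and $N^{-\epsilon}T_2\gg N^{-1/2}$. Let $g$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Set
$$\mu(x)=a\sum_bg\Big(\frac{x_1-b}{\eta h}\Big),\qquad a\asymp(\eta h)^s,$$
where $b$ ranges over the odd multiples of $v\asymp H$. We show that $-R\gtrsim a/K\asymp N^{-\epsilon}T_2$ with probability tending to one.

Fix a pair of trees. For an outcome node $\nu$, let $F_\nu$ be the face along which $\nu^0$ is cut. Let $\mathcal V$ be the set of nodes for which $F_\nu$ lies in one of the hyperplanes $x_1=b$, so that $|\mathcal V|\asymp H^{-d}$. For $\nu\in\mathcal V$, the actual cut is at $b+D_\nu$, where $D_\nu=\tilde O(HK^{-1/2})$. Define the integrated jump
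$$\mathcal J_\nu(\phi)=\int_{F_\nu}\big\{(\Pi^0_\mu\phi)_{\rm left}-(\Pi_\mu^0\phi)_{\rm right}\big\}.$$

*Step 1: reduction to the displacements.* Let $\bar\mu^*$ be the $\mathbb E_*$-mean of the function that equals $\Pi_L\mu+\Gamma_L\mu$ on each leaf $L$. The support of $\mu$ occupies a fraction $O(\eta)$ of any leaf. By Lemma A.2,
$$\|\bar\mu\|_\infty+\|\bar\mu^*\|_\infty+\|e\|_1=\tilde O(a\eta).$$
Thus (A.2) and Lemma A.3(c) give
$$pR=\operatorname{Avg}\int(\bar\mu-\bar\mu^*)\tilde\zeta+\tilde O(a\eta/K+aN^{-1/2}).\tag{C.3}$$

Let $J$ be a population propensity leaf, and let $\phi=P\mathbf 1_J$, where $P$ has degree at most $q'$ and $|P|\le1$ on $J$. Only leaves adjacent to some $F_\nu$, $\nu\in\mathcal V$, meet the support of $\mu$. For such a leaf on the left of $F_\nu$, put
$$\Phi_L=\int_L\mu\,\Pi_L\phi+\int_L\phi\,\Gamma_L\mu-aD_\nu\int_{F_\nu\cap\partial L^0}\Pi_{L^0}\phi.$$
For a leaf on the right, reverse the last sign. Since $\Pi_L$ is self-adjoint,
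$$\sum_L\int_L(\Pi_L\mu+\Gamma_L\mu)\phi=\sum_L\Phi_L+a\sum_\nu D_\nu\mathcal J_\nu(\phi).$$

We claim that $\Phi_L$ has Lipschitz constant $O(a\eta h^{d-1})$. Move the corners by $\Delta$.

- The polynomial $\Pi_L\phi$ changes by $O(\Delta/h)$, while $\int_L|\mu|\lesssim a\eta h^d$.
- The integral of $|\mu|$ over a face parallel to the $x_1$-axis is $O(a\eta h^{d-1})$, and $\mu$ vanishes on the face opposite the cut.
- On the cut itself, $\mu=a$, because $hk^{-1/2}\ll\eta h$. The effect of moving this face is cancelled by the last term of $\Phi_L$, up to $\tilde O(ak^{-1/2}h^{d-1}\Delta)$.
- The rescaled $\mu$ changes by $O(a\Delta/(\eta h))$. By Lemma A.2(b), the $\Gamma_L$ term has Lipschitz constant $O(ah^{d-1}/(\eta k))$.

These bounds prove the claim.

Under a uniform density, $D_\nu$ is affine in each coordinate of $\beta$, and $\mathbb E_*\beta_{\nu'}=1/2+O(1/m_{\nu'})$. Lemma A.1 therefore gives $\mathbb E_*D_\nu=\tilde O(H/K)$. Combining Lemma A.4 with (A.1), we get
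$$\int(\bar\mu-\bar\mu^*)\phi=a\sum_\nu D_\nu\mathcal J_\nu(\phi)+\tilde O(a\sqrt\eta\,H^dK^{-1/2}).$$
The function $\tilde\zeta$ is a combination of $O(H^{-d})$ fixed functions $\phi$ of this kind, with coefficients $\tilde O(K^{-1/2})$. So (C.3) becomes
$$pR=a\operatorname{Avg}\sum_\nu D_\nu\mathcal J_\nu(\tilde\zeta)+\tilde O(a\sqrt\eta/K+aN^{-1/2}).\tag{C.4}$$

*Step 2: linearization.* Let $I$ and $I'$ be the subsamples of the outcome tree and the propensity tree, with sizes $m$ and $m'$. We use Bahadur's argument [1]. For an outcome node $\nu$, let $\mathfrak h_\nu$ be $1$ on the left half of $\nu^0$, $-1$ on the right half, and $0$ elsewhere.

Consider boxes whose corners lie within $O(\Delta_\nu\log^2N)$ of those of a population child of $\nu$. Their symmetric differences with that child have expected count $\tilde O(m_\nu^{1/2})$. Bernstein's inequality, with bracketing on a grid of mesh $N^{-2}$, shows that their centered counts all differ from that of the child by $\tilde O(m_\nu^{1/4})$. The two actual children contain equally many points, up to $O(\log N)$ discarded medians. Subtracting their counts gives
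$$\beta_\nu-\tfrac12=-\frac1{2m|\nu^0|}\sum_{i\in I}\mathfrak h_\nu(X_i)+\tilde O(m_\nu^{-3/4}).$$

A side $[x^-,x^+]$ is cut at $(x^-+x^+)/2+(\beta_\nu-\frac12)(x^+-x^-)$. Iterating this identity, for $\nu\in\mathcal V$ we obtain
$$D_\nu=\frac1m\sum_{i\in I}y_\nu(X_i)+\tilde O(HK^{-3/4}),\qquad y_\nu=-\sum_{\nu'}\frac{c_{\nu\nu'}\,\mathfrak h_{\nu'}}{2|F_{\nu'}|}.$$
Here $\nu'$ ranges over $\nu$ and its ancestors that cut $x_1$. The weights $c_{\nu\nu'}\in[0,1]$ are nonrandom, and $c_{\nu\nu}=1$. The $\mathfrak h_{\nu'}$ are orthogonal, so
$$\int y_\nu=0,\qquad\|y_\nu\|_\infty\lesssim H^{1-d},\qquad\|y_\nu\|_2^2\lesssim H^{2-d}\log N.$$

Let $\mathcal K$ be the kernel of $\Pi^0_\pi$. On a population leaf $J$, the weight of observation $i\in I'$ in $\tilde\zeta$ is $\mathcal K(\cdot,X_i)/m'+\tilde O(K^{-3/2})\mathbf 1_J(X_i)$. The exceptions are $\tilde O(K^{1/2})$ points near $\partial J$, for which both weights are $O(1/K)$. Hoeffding's inequality, given the covariates, bounds the resulting error in $\tilde\zeta$ by $\tilde O(K^{-3/4})$. Hence
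$$\mathcal J_\nu(\tilde\zeta)=\frac1{m'}\sum_{i\in I'}(A_i-p)z_\nu(X_i)+\tilde O(H^{d-1}K^{-3/4}),$$
where $z_\nu$ is defined by $\int z_\nu\phi=\mathcal J_\nu(\Pi^0_\pi\phi)$. We have $|z_\nu|\lesssim1/H$. Also, $z_\nu$ is supported within $O(H)$ of $F_\nu$, so the supports have bounded overlap.

Both projections preserve functions that are constant on the dyadic cubes of side $v$. The functions $1$ and $y_\nu$ are of this kind, and only the term $\nu'=\nu$ of $y_\nu$ jumps across $F_\nu$. Therefore
$$\int z_\nu=0,\qquad\int y_\nu z_\nu=-1.\tag{C.5}$$

*Step 3: the bilinear form.* Put $G(x,x')=\sum_\nu y_\nu(x)z_\nu(x')$. Step 2 gives $\sum_\nu D_\nu\mathcal J_\nu(\tilde\zeta)=S+\tilde O(K^{-5/4})$, where
$$S=\frac1{mm'}\sum_{i\in I}\sum_{j\in I'}(A_j-p)\,G(X_i,X_j).$$
Condition on the treatments and all subsamples. The $X_i$ remain i.i.d. uniform, $A_i=1$ on $I$, and the event $|I\cap I'|\asymp N$ is overwhelming. By (C.5),
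$$-\mathbb ES=\frac{(1-p)|I\cap I'|\,|\mathcal V|}{mm'}\asymp\frac1K.$$
The kernel $G$ is centered in each argument, with $\|G\|_2^2\lesssim H^{-d}\log N$ and $\|G\|_\infty\lesssim H^{-d}$. Thus
$$\operatorname{Var}S\lesssim N^{-2}H^{-d}\log N+N^{-3}H^{-2d}=o(K^{-2}).$$
Averaging over pairs of trees preserves these bounds on the mean and variance. Chebyshev's inequality and (C.4) finish the proof. ∎

**Proof of Proposition 3.1(c) when $\kappa>\lambda$.** Again take $\pi\equiv p$. Let $\psi=\partial_1^{2q'}\chi$, where $\chi\ge0$ is a nonzero smooth bump compactly supported in the open unit cube. Put $\mu=a\sum_Q\psi_Q$, with $a\asymp H^s$ and $Q$ ranging over the dyadic cubes of side $H/2$.

Since $\int\psi=0$, we have $\|\bar\mu\|_\infty=\tilde O(a(H/h+k^{-1/2}))$. Lemma A.3 gives $\int e\zeta=\tilde O(aN^{-1/2}+a(kK)^{-1/2})$. Now expand $1-p/\hat\pi=\zeta/p-\zeta^2/p^2+\tilde O(K^{-3/2})$ to get
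$$R=p^{-2}\int\mu\zeta^2+o_p(a/K),$$
where $\zeta$ is the noise of the whole forest.

By Lemma A.1, no propensity cut meets the support of $\psi_Q$. On that support, $\zeta$ is therefore a single polynomial of degree at most $q'$ in the local coordinates $z$ of $Q$. Let $\xi_Q$ be its coefficient of $z_1^{q'}$. Integration by parts gives
$$\int\mu\zeta^2=a\,(2q')!\Big(\int\chi\Big)\sum_Q|Q|\,\xi_Q^2.$$

Given the covariates and subsamples, $\xi_Q=\sum_iW_{Qi}(A_i-p)$. The weights are $O(1/K)$ and vanish except at the $O(K)$ points within $O(H)$ of $Q$. The forest reproduces $z_1^{q'}$, so $\sum_iW_{Qi}z_1(X_i)^{q'}=1$. By the Cauchy–Schwarz inequality, $\sum_iW_{Qi}^2\gtrsim1/K$.

Hence $\mathbb E\xi_Q^2\gtrsim1/K$ and $\mathbb E\xi_Q^4\lesssim K^{-2}$. Each $\xi_Q$ is independent of all but $O(1)$ others. By Chebyshev's inequality, $R\gtrsim a/K\asymp T_2$ with probability tending to one. ∎

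**Proof of Proposition 3.1(d).** The hypotheses and (C.2) give
$$K^{-1/2}\ll h/H\ll1/k,\qquad1/K\ll\tau/k.\tag{C.6}$$

*Step 1: a profile with the same bias in every leaf.* Integrate $\Lambda_1=|\mathbf p|^2$ over all coordinates but the first. The result is a positive combination of the squared Legendre polynomials of degrees $0,\dots,q$, so it has degree $2q>q$. Let $-\omega$ be its residual after projection onto degree $q$. Then $\omega$ is a nonzero polynomial with integral zero. For $r$ depending only on the first coordinate, Lemma A.2(b) gives
$$\int\Gamma_1r=n^{-1}\int_0^1\omega r+O(n^{-3/2}\|r\|_\infty).\tag{C.7}$$

There is a smooth function $g$, compactly supported in $(0,1)$, such that
$$\int_0^1\omega(z)g(z)\,dz=\int_0^1\omega(z)g(z/2)\,dz=\int_0^1\omega(z)g\big(\tfrac{1+z}2\big)\,dz=1.\tag{C.8}$$
Indeed, a linear dependence among these three functionals would make $\omega(z)$ proportional to $\omega(2z)$. Then $\omega$ would be a monomial, contradicting $\int_0^1\omega=0$. Extend $g$ with period one.

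*Step 2: the laws.* Write $z=(z_1,z')$. Let $\psi_2(z')\ne0$ be smooth, compactly supported in $(0,1)^{d-1}$ and orthogonal to polynomials of degree at most $q'$. Let $\chi_1$ be smooth, supported in $(-1,2)$ and equal to $1$ on $[0,1]$. Let $\chi_2\ge0$ be a nonzero smooth bump compactly supported in $(0,1)$. Put
$$\psi(z)=\chi_1(z_1)\psi_2(z'),\qquad\chi(z)=\chi_2(z_1)\psi_2(z').$$

Choose a family of order $H^{-d}$ dyadic cubes $Q$ of side $H/2$, such that the rescaled functions $\psi_Q$ have disjoint supports inside $[0,1]^d$. Let $\sigma_Q$ be independent uniform signs. With $a\asymp h^s$, set
$$\pi=p+\tau\sum_Q\sigma_Q\psi_Q,\qquad\mu=\sum_Q\sigma_Q\mu_Q,\qquad\mu_Q(x)=a\,g(x_1/h)\chi_Q(x).$$

All dyadic cubes of side $H/2$ have equal treated mass, so they are population nodes. Inside a chosen $Q$, $\pi$ does not depend on $x_1$. The population outcome leaves in $Q$ therefore have dyadic $x_1$-sides of length $h$ or $h/2$, whatever the signs.

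*Step 3: the outcome error.* Let $e_Q$ be the error of the outcome forest applied to $\mu_Q$, so that $e=\sum_Q\sigma_Qe_Q$. Let $\phi$ be nonrandom, with $|\phi|+H|\nabla\phi|\lesssim1$ on $Q$. We claim that, for some $c>0$,
$$\int e_Q\phi=\frac a{\bar k}\int\chi_Q\phi+\tilde O\big(N^{-c}aH^d/k\big).\tag{C.9}$$

It suffices to treat one tree. By leafwise orthogonality, $\Pi_L\mu_Q-\mu_Q$ contributes $O(aH^dh/H)$. The term (A.1) contributes $\tilde O(aH^dK^{-1/2})$. Both are negligible by (C.6).

On a leaf $L$ with center $x_L$, the rescaled density is $1+O(h)$. The rescaled $\mu_Q$ is $a\chi_Q(x_L)$ times one of the three profiles in (C.8), up to $\tilde O(a(h/H+k^{-1/2}))$. By Lemma A.2(b) and (C.7), the mean of $\Gamma_L\mu_Q$ over $L$ is $a\chi_Q(x_L)/\bar k+\tilde O(N^{-c}a/k)$. Summing over the leaves proves (C.9).

*Step 4: the propensity error.* By Lemma A.1, the propensity cuts in directions $2,\dots,d$ miss the supports of the $\psi_Q$. Integrating over $z'$ first shows that the projection of $\pi$ on every actual leaf is $p$. Hence $\xi:=\hat\pi-p=\tilde O(K^{-1/2})$. Moreover, $\xi$ is a single polynomial of degree at most $q'$ on a fixed inner subcube of $Q$ that contains the support of $e_Q$. Expanding $1-\pi/\hat\pi$ gives
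$$pR=-\tau\sum_Q\int e_Q\psi_Q+\sum_Q\sigma_QU_Q+\tilde O\big(a/K+a\tau K^{-1/2}\big),\qquad U_Q=\int e_Q\xi.$$
The error is $o_p(T_3)$ by (C.6). By (C.9) and $\int\chi\psi>0$, the first term is negative and of order $a\tau/k\asymp T_3$.

Since $\chi$ is orthogonal to polynomials of degree at most $q'$, applying (C.9) to a polynomial basis gives $U_Q=\tilde O(N^{-c}aH^dK^{-1/2}/k)$.

Condition on the training covariates, treatments and subsamples. This fixes the $U_Q$. The signs remain independent, because the likelihood factorizes. The log-odds of $\sigma_Q$ is a sum over $O(K)$ observations. Given the signs and covariates, its terms are independent, of size $O(\tau)$ and mean $O(\tau^2)$. The posterior mean of $\sigma_Q$ is thus
$$\tilde O\big(\min(1,\tau\sqrt K+\tau^2K)\big)=\tilde O(\tau\sqrt K).$$
Hoeffding's inequality now gives
$$\sum_Q\sigma_QU_Q=\tilde O\big(N^{-c}a\tau/k+aN^{-1/2}/k\big)=o_p(T_3).$$
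So $-R\gtrsim T_3$ in every fold, with probability tending to one under the random signs. Some deterministic choice of signs does at least as well. ∎

**Proof of Theorem 3.2.** The inequality in (a) is equivalent to $\gamma^*>1/2$, and the one in (b) to $\gamma^*<1/2$.

(a) At $(\kappa^*,\lambda^*)$, we have $H/h\asymp k$, $H^t\asymp k/K$ and $K\asymp k^{d+1}$. In particular $\tau\lesssim K^{-1/2}$, so the error in (C.1) is $\tilde O(h^s/K+h^sN^{-1/2})$.

In the main term, split $e$ on each leaf into $\Pi_L\mu-\mu$, $\Gamma_L\mu$ and the rest. These contribute $O(T_1)$ by (2.2), $O(T_3)$ by Lemma A.2(b), and $\tilde O(h^s\tau N^{-1/2})$ by (A.1). Since $T_1\asymp T_2\asymp T_3\asymp N^{-\gamma^*}$, the claim follows.

(b) Write $T_j\asymp N^{-E_j}$. The cases of Proposition 3.1 cover the largest of $T_0,T_2$ when $\kappa\ge\lambda$, and the largest of $T_1,T_2,T_3$ when $\kappa<\lambda$. It therefore suffices to show that the smallest relevant exponent is at most $\gamma^*$.

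The number $\gamma^*$ is a weighted average of $(s+t)/(t+d)$ and the larger number $s+1$. Hence $(s+t)/(t+d)\le\gamma^*<1/2$, and so $d>2s+t$.

Suppose that $\kappa\ge\lambda$. Then $E_0=(s+t)(1-\lambda)/d$ decreases in $\lambda$, and $E_2=s(1-\lambda)/d+\lambda$ increases. They meet at the value $(s+t)/(t+d)\le\gamma^*$.

Suppose that $\kappa<\lambda$. Then
$$E_1=\frac{(s+1)(1-\kappa)+(t-1)(1-\lambda)}d,\qquad E_2=\frac{s(1-\kappa)}d+\lambda,\qquad E_3=\frac{s(1-\kappa)+t(1-\lambda)}d+\kappa.$$
If $\kappa\ge\kappa^*$, then $E_2\le\gamma^*$ for $\lambda\le\lambda^*$, and $E_1\le\gamma^*$ for $\lambda\ge\lambda^*$. If $\kappa<\kappa^*$, consider
$$\frac{tE_2+dE_3}{t+d}=\frac{s(1-\kappa)}d+\frac{t+d\kappa}{t+d}.$$
This equals $\gamma^*$ at $\kappa^*$, and it increases in $\kappa$ because $d/(t+d)>1/2>s/d$. Hence $\min(E_2,E_3)<\gamma^*$. ∎

## D Proofs of the auxiliary Lemmas

**Proof of Lemma A.1.** (a) This is the order-statistic argument of [3]. Given the earlier cuts, suppose that the points of $\nu$ are i.i.d. from $f$ restricted to $\nu$. The probability integral transform gives the stated Beta law, which does not depend on those cuts. Given the median, the points on its two sides are independent i.i.d. samples from the restricted laws. Induction proves the independence claims, and binomial tail bounds give regularity.

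(b) A side $[x^-,x^+]$ is cut at $x^-+\varrho(x^+-x^-)$, where $\varrho$ is the $\beta_\nu$-quantile of a marginal of the rescaled density of $\nu$. The bounds on $f$ keep $\varrho$ away from $0$ and $1$, so diameters decay geometrically. As $f$ is Lipschitz, $\varrho=\beta_\nu+O(\operatorname{diam}\nu)$. The sum of $|\varrho-1/2|$ along any path is therefore bounded, which gives the side lengths.

If the corners of a node move by at most $\Delta$ while its $\beta_\nu$ is fixed, then its rescaled density and $\varrho$ change by $O(\Delta)$. Its cut moves by at most $\Delta(1+C\ell_\nu)$. These factors have bounded product along a path, which proves the second claim. For the last claim, replace the ancestors' values of $\beta$ by $1/2$ one at a time, and use the monotonicity of $\Delta_\nu$. ∎

**Proof of Lemma A.2.** Let $\hat\Sigma$ be the empirical Gram matrix, and let $\hat b$ be the sample mean of $\mathbf p(r-\Pi_gr)$. Then $\mathbb E\hat b=0$ and $\hat\Pi r-\Pi_gr=\mathbf p^\top\hat\Sigma^{-1}\hat b$. Part (a) follows from Bernstein's inequality.

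For (b), on $\mathcal E$ write
$$\hat\Sigma^{-1}=\Sigma_g^{-1}-\Sigma_g^{-1}(\hat\Sigma-\Sigma_g)\Sigma_g^{-1}+O(\|\hat\Sigma-\Sigma_g\|^2).$$
Multiply by $\hat b$ and take expectations. Up to exponentially small errors, the first term vanishes and the second gives the stated expression. The third is $O(n^{-3/2}\|r\|_\infty)$.

For (c), normalize $\|r\|_\infty=1$ and put $\epsilon=\|g-g'\|_\infty$. The bound for $\Pi$ follows from its matrix formula. Let $U=(\hat\Pi r-\Pi_gr)\mathbf 1_{\mathcal E}$, so that $\Gamma_gr=\mathbb E_gU$ and $\Gamma_{g'}r=\mathbb E_{g'}U+O(\epsilon)$. Under either law, $U$ has root mean square $O(n^{-1/2}+\epsilon)$. The Hellinger distance between the two product laws is $O(\min(1,\sqrt n\,\epsilon))$. By the Cauchy–Schwarz inequality, $\mathbb E_gU-\mathbb E_{g'}U$ is bounded by a constant times the product of these quantities, which is $O(\epsilon)$. ∎

**Proof of Lemma A.3.** The fits reproduce polynomials. On $L\cup L^0$, we may therefore replace $\mu$ by a function of size $O(a)$, namely its Taylor remainder or $\mu$ itself. This gives the sup-norm bounds in (a). By Lemma A.1, $|L\triangle L^0|=\tilde O(k^{-1/2}|L|)$. The projections on $L$ and $L^0$ thus differ by $\tilde O(ak^{-1/2})$. By Lemma A.2(a), so do the fit and the projection on $L$. This proves (a), and (b) is the same statement for $\pi$.

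For (c), condition on the covariates and the propensity subsample. Each leaf has $O(K)$ weights of size $O(1/K)$, and each weight function has $L^1$ norm $O(1/N)$. Hoeffding's inequality gives the sup-norm bounds and the bound on $\int\zeta\phi$. A union bound over the at most $N$ values of $m$ covers functions $\phi$ that depend on $m$. Finally, $\zeta=\tilde\zeta$ outside a set of volume $\tilde O(K^{-1/2})$. ∎

**Proof of Lemma A.4.** The $\beta_\nu$ remain independent given regularity. Let $S_\nu$ be the sum of the Lipschitz constants of the leaves below $\nu$. Counting leaves gives $S_\nu\lesssim\vartheta\min(\ell_\nu,H)^{d-1}$. The sum of the $S_\nu$ at any one depth is $O(\vartheta H^{d-1})$.

By Lemma A.1(b), changing $\beta_\nu$ changes $\sum_L\Phi_L$ by $O(\Delta_\nu S_\nu\log N)$. At a depth with side length $\ell$,
$$\sum_\nu\Delta_\nu^2S_\nu^2\lesssim\vartheta^2N^{-1}\ell^{2-d}\min(\ell,H)^{d-1}H^{d-1}\le\vartheta^2H^d/N,$$
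where the last step uses $d\ge2$. There are $O(\log N)$ depths, so the bounded differences inequality [6] gives the claim. ∎

**Proof of Lemma A.5.** Let $e^*$ be the $\mathbb E_*$-mean of the function that equals $\Pi_L\mu-\mu+\Gamma_L\mu$ on each leaf $L$. It is nonrandom and of size $O(h^s)$. By Lemma A.3(c),
$$\int e\zeta/\pi=\int(e-e^*)\tilde\zeta/\pi+\tilde O(h^s/K+h^sN^{-1/2}).$$
Expand $\tilde\zeta$ in polynomial bases on the $O(H^{-d})$ population propensity leaves $J$. The coefficients are $\tilde O(K^{-1/2})$. It thus suffices to prove
$$\int(e-e^*)\phi=\tilde O(h^sH^dK^{-1/2})$$
for $\phi=P\mathbf 1_J/\pi$, where $P$ is a fixed polynomial of degree at most $q'$ with $|P|\le1$ on $J$. By (A.1), this follows once we verify the hypotheses of Lemma A.4, with $\vartheta=h^s$, for
$$\Phi_L=\int_L(\Pi_L\mu-\mu)\phi+\int_L\phi\,\Gamma_L\mu.$$

Replace $\mu$ by its Taylor remainder at the center of $L^0$, and rescale $L$ to the unit cube. The remainder has size $O(h^s)$. If the corners move by $\Delta$, then:

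- $|L|$ changes by $O(h^{d-1}\Delta)$;
- the rescaled remainder changes by $O(h^{s-1}\Delta)$;
- the rescaled density changes by $O(\Delta)$;
- the rescaled $\phi$ changes by $O(\Delta/h)$ in $L^1$.

By Lemma A.2, $\Phi_L$ has Lipschitz constant $O(h^{s+d-1})$. This suffices for leaves within $O(h)$ of $\partial J$.

Every other leaf either has $\Phi_L=0$ or lies inside $J$. In the latter case, orthogonality lets us subtract a constant multiple of $\pi$ from $\phi$ in the first integral. Choose it so that the difference vanishes at the center of $L^0$. The rescaled difference has size $O(h/H)$ and changes by $O(\Delta/H)$. The first integral therefore has Lipschitz constant $O(h^{s+d}/H)$.

By Lemma A.2(b) and (c), the rescaled $\Gamma_L\mu$ has size $O(h^s/k)$ and changes by $O(h^{s-1}\Delta/k+h^s\Delta)$. Since $1/k\lesssim h/H$, the second integral also has Lipschitz constant $O(h^{s+d}/H)$. Lemma A.4 now applies. ∎
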